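# Nonmonotonic Reasoning, Stable Sets and Intransitive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothness condition of Kraus, Lehmann and Magidor says that the minimal states satisfying a formula form a stable set in the sense of von Neumann and Morgenstern. We ask which logic results if one keeps stability and gives up minimality and transitivity. States remain labeled by single worlds, and the underlying logic is classical and compact. Five families of models, in which every definable set of states has a stable set, are characterized by representation theorems. All five validate a rule saying that a formula which plausibly implies a contradiction may be disregarded everywhere. Up to that rule, the largest family yields exactly the cumulative relations. The other four correspond to four forms of one further rule, Pooling, two of them infinitary. The central system, **N**, lies strictly between **CL** and **P**. For finite knowledge bases it is the logic of finite acyclic preferences. Over the propositional calculus its entailment problem is coNP-complete, and no system between **CL** and **N** can be axiomatized by rules with a bounded number of premises.

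## 1 Introduction

### 1.1 Intransitive preferences

In a preferential model of Kraus, Lehmann and Magidor [8], the assertion α |~ β holds when the minimal states satisfying α satisfy β. Those authors observe that their system **P** stays sound when the preference relation is not transitive. Smoothness must then be imposed even on finite models, and it excludes the simplest intransitive preference.

Let a ≺ b ≺ c, with a and c unrelated. The only minimal state of {a, b, c} is a, so the reasoner expects that b will be ruled out. When this happens, c becomes minimal too. An expected piece of news has changed the conclusions, and Cautious Monotonicity fails.

The fault is that c was rejected on the authority of b, which was itself rejected. Von Neumann and Morgenstern [12] proposed a remedy: no accepted state should be preferred to another accepted state, and every rejected state should lose to an *accepted* one. A set with these two properties is *stable*. The stable set of {a, b, c} is {a, c}, and Cautious Monotonicity is restored. The rule Or is lost, since c is rejected in {b, c} and absent from {a}, but accepted in their union.

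For a strict partial order, having a stable set is the same as being smooth, and the stable set consists of the minimal states. So stable sets leave the preferential models of [8] unchanged. What logic do they define when preferences are not transitive?

### 1.2 Stable sets and consequence relations

The answer is governed by one rule. For a set I of assertions, let mat(I) be the set of implications γ → δ such that γ |~ δ belongs to I.

> **Pooling.** From the assertions of I infer α |~ β, provided that mat(I) ⊨ α → β and that mat(I) ⊨ α ↔ γ for every antecedent γ occurring in I.

Thus a set of defaults may be used classically when, so used, it makes all its antecedents equivalent to the facts at hand. Every system below also contains the following rule.

> **Impossibility.** From α |~ **false** infer β |~ ¬α.

We consider models in which the states satisfying any given formula have a stable set. Each row of the table is a representation theorem, valid for every language and universe allowed in [8].

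| System | Rules besides Impossibility | Condition on models |
|---|---|---|
| **CI** | those of **C** | the stable sets for a formula yield the same conclusions |
| **N₂** | Pooling with at most two premises | the stable set for a formula is unique |
| **N** | Pooling with finitely many premises | ≺ is irreflexive, and s ≺ t ≺ u ≺ v implies s ≺ u or t ≺ v |
| **NG** | those of **C**, and Pooling for any I whose antecedents imply α | the stable set is reached by iterated elimination |
| **NW** | unrestricted Pooling | ≺ is well-founded |

The systems grow stronger down the table. For suitable languages every inclusion is strict.

### 1.3 Choice, argumentation and conditionals

The behavior of minimal states in the absence of smoothness is well understood: one keeps Or and loses Cautious Monotonicity (see Makinson [11]). Semantics that make the opposite trade have used additional structure. States are labeled by sets of worlds in [8], arrows may attack arrows in the work of Gabbay and Schlechta [5], and Leitgeb [10] interprets **CL** in networks with inhibitory connections. Here the structure is a single binary relation on states labeled by single worlds.

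Choice by stable sets has been studied by Wilson [13] and Knoblauch [7], for relations on the alternatives themselves. We allow one world to label many states, as [8] does. On finite sets, **CI** and **N₂** are essentially the set-rationalizability and self-stability of Brandt and Harrenstein [2]. In self-stability, however, stability is relative to the choice function itself, not to a binary relation. Stable sets are also the stable extensions of Dung [4], and the elimination procedure used below computes his grounded extension.

Pooling is related to Adams' criterion for probabilistic entailment [1], which in essence has γ → α where Pooling has γ ↔ α. The first step of Lemma 9 is the consistency test of Adams and of Goldszmidt and Pearl [6]. Lehmann and Magidor [9] used short sequences of worlds to show that entailment in **P** is coNP-complete. They also showed that well-founded preferential models do not define all preferential relations. To my knowledge, Pooling and the five representation theorems are new.

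### 1.4 Plan of this paper

Section 2 introduces the models. Section 3 treats **CI** and **N₂**. Section 4 treats **N** and compares it with **CL** and **P**. Sections 5 and 6 treat the two infinitary systems.

## 2 The language and the models

### 2.1 The language

As in [8], L is a language closed under the classical connectives, and U is a set of worlds in which they behave classically. We assume compactness: a finitely satisfiable set of formulas is satisfied in some world of U. The symbol ⊨ refers to U, and [α] is the set of worlds satisfying α.

A *consequence relation* is a set of assertions α |~ β. It is *cumulative* if it is closed under the rules of **C**:

- Reflexivity: α |~ α.
- Left Logical Equivalence: from α |~ γ infer β |~ γ, if ⊨ α ↔ β.
- Right Weakening: from γ |~ α infer γ |~ β, if α ⊨ β.
- Cut: from α |~ β and α ∧ β |~ γ infer α |~ γ.
- Cautious Monotonicity: from α |~ β and α |~ γ infer α ∧ β |~ γ.

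The system **CL** adds Loop: from α₀ |~ α₁, …, αₖ₋₁ |~ αₖ and αₖ |~ α₀ infer α₀ |~ αₖ. The system **P** adds to **C** the rule Or: from α |~ γ and β |~ γ infer α ∨ β |~ γ. The relations closed under **P** are exactly those defined by preferential models [8, Theorem 3].

Given a cumulative relation, let f(α) be the set of *normal worlds* for α, those that satisfy every β with α |~ β. Call α and β *equivalent* if α |~ β and β |~ α. We use three facts from [8, Lemmas 1, 8 and 9]:

1. If α |~ β, then f(α ∧ β) = f(α).
2. α |~ β iff f(α) ⊆ [β].
3. α and β are equivalent iff f(α) = f(β).

Let X be the set of worlds that falsify every γ with γ |~ **false**. If Impossibility holds, then f(α) ⊆ [α] ∩ X. In that case [α] ∩ X is empty iff α |~ **false**.

### 2.2 Stable sets

Let ≺ be any binary relation on a set S. We read s ≺ t as "s beats t".

**Definition 1.** A set Y is *independent* if there are no s, t ∈ Y, equal or distinct, with s ≺ t. A *stable set* of T ⊆ S is an independent Y ⊆ T such that every state of T ∖ Y is beaten by a state of Y.

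If Y is a stable set of T and Y ⊆ T′ ⊆ T, then Y is a stable set of T′. If ≺ is well-founded, every T has exactly one stable set Y [12]. It is given by the recursion: t ∈ Y iff t ∈ T and no member of Y beats t.

The second part of the next lemma explains why stable sets are hard to avoid if cumulativity is wanted.

**Lemma 1.** *Let ≺ be irreflexive.*

1. *If ≺ is transitive, the only possible stable set of T is its set of minimal states. This set is stable iff T is smooth.*
2. *Suppose every T ⊆ S is assigned an independent subset c(T) containing its minimal states, and that c(T) ⊆ T′ ⊆ T implies c(T′) = c(T). Then c(T) is a stable set of T.*

**Proof.** (1) A stable set Y contains the minimal states. If t ∈ T beats some y ∈ Y, then t ∉ Y. So some member of Y beats t, and therefore y, which is impossible. Finally, smoothness says precisely that the minimal states beat all the others.

(2) Let t ∈ T ∖ c(T). Then t ∉ c(c(T) ∪ {t}), so t is not minimal in c(T) ∪ {t}. Hence a member of c(T) beats it. ∎

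### 2.3 Models

**Definition 2.** A *model* is a triple W = ⟨S, l, ≺⟩, where l maps S to U and ≺ is a binary relation on S, such that every set S(α) = {s : l(s) ⊨ α} has a stable set. The assertion α |~ β *holds* in W if every stable set of S(α) is included in S(β). The relation *defined* by W is the set of assertions that hold in it.

We say that a state satisfies a formula when its label does. The set S may be empty. By Lemma 1, every preferential model is a model and defines its usual relation. A disjoint union of models defines the intersection of their relations.

A nonempty set has no empty stable set. So α |~ **false** holds only if S(α) is empty, and **every model validates Impossibility**. This rule expresses the convention, suggested in [8, §2.2], that an assertion with consequent **false** is a hard constraint.

## 3 Cumulative reasoning

### 3.1 The systems CI and N₂

**Definition 3.** The system **CI** consists of **C** and Impossibility. The system **N₂** consists of Impossibility and the instances of Pooling with at most two premises.

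**Lemma 2.** *Pooling with at most two premises is equivalent to **C** together with the rule*

> **Weak Or.** From α |~ β and β |~ α infer α ∨ β |~ α.

**Proof.** Weak Or and each rule of **C** are instances of Pooling with at most two premises.

Conversely, the case of no premises follows from Reflexivity and Right Weakening. Let I consist of γ₁ |~ δ₁ and γ₂ |~ δ₂, possibly equal, and assume the provisos of Pooling.

A world satisfying γ₁ ∧ δ₁ ∧ ¬γ₂ would satisfy mat(I) but not γ₁ ↔ γ₂. So there is no such world, and γ₁ |~ γ₂. Symmetrically, γ₂ |~ γ₁. By Weak Or, γ = γ₁ ∨ γ₂ is equivalent to both formulas. Its normal worlds therefore satisfy γ₁ and mat(I), hence α and β. Cautious Monotonicity gives γ ∧ α |~ β.

A world falsifying γ satisfies mat(I), and so falsifies α. Thus γ ∧ α is logically equivalent to α. ∎

Weak Or does not follow from **CL** and Impossibility. Take the propositional calculus on p and q. Let f(α) = [p ∧ q] if [α] is one of [p], [q], [p ∧ q], and let f(α) = [α] otherwise. This defines a relation that satisfies **CI** and violates Weak Or. It also satisfies Loop. In a loop avoiding the three special sets, all the sets coincide. In any other loop, the sets between two successive special sets contain [p ∧ q] and lie within [p] or [q], so they are special too.

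### 3.2 Determinate and univocal models

**Definition 4.** A model is *determinate* if, for every α, any two stable sets of S(α) are included in the same sets S(β). It is *univocal* if every S(α) has exactly one stable set.

**Lemma 3 (Soundness).** *Determinate models validate **CI**, and univocal models validate **N₂**.*

**Proof.** The first three rules of **C** are immediate. If α |~ β holds, a stable set of S(α) is also one of S(α ∧ β). In a determinate model, α and α ∧ β then have the same consequences. This gives Cut and Cautious Monotonicity.

Suppose α |~ β and β |~ α hold in a univocal model. The stable sets of S(α) and S(β) are both stable in S(α ∧ β), so they coincide. This common set is stable in S(α) ∪ S(β) = S(α ∨ β). Hence Weak Or holds, and Lemma 2 applies. ∎

### 3.3 Characterization of the relations satisfying CI and N₂

One construction serves both systems. Let |~ satisfy **CI**. Partition the formulas α with f(α) ≠ ∅ into *teams*. For **CI** the teams are the singletons. For **N₂** they are the equivalence classes, which are closed under disjunction by Weak Or.

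For a team j, let Fⱼ be the common value of f on j, and let Oⱼ be the union of the sets [α] with α ∈ j. There are two kinds of states:

- *members* (j, n), with n ∈ Fⱼ, labeled n;
- *guards* (j, n, m), with n ∈ Fⱼ and m ∈ X, labeled m.

A member of team j beats all members and guards of all other teams. The member (j, n) also beats the guard (j, n, m) if m ∈ Oⱼ. Every guard beats itself. No other pairs are related. Let Mⱼ be the set of members of team j.

**Lemma 4.** *If f(ε) ≠ ∅, the stable sets of S(ε) are the sets Mⱼ such that Fⱼ ⊆ [ε] and [ε] ∩ X ⊆ Oⱼ. The team of ε meets these conditions. Every team that meets them contains a formula equivalent to ε.*

**Proof.** If j meets the conditions, Mⱼ is an independent subset of S(ε). It beats all states of other teams, and those of its own guards that lie in S(ε). The team of ε clearly meets the conditions.

Conversely, let Y be a stable set of S(ε). It is nonempty and contains no guard, so by independence it lies in a single Mⱼ. Take any m in the nonempty set [ε] ∩ X and any n ∈ Fⱼ. Some state of Y beats the guard (j, n, m). Hence (j, n) ∈ Y and m ∈ Oⱼ. So Y = Mⱼ and the conditions hold.

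Finally, suppose j meets the conditions. By compactness, [ε] ∩ X is covered by finitely many sets [α] with α ∈ j, and therefore by one of them. For this α we have ε |~ α. We also have α |~ ε, because Fⱼ ⊆ [ε]. ∎

**Theorem 1 (Representation theorem for CI).** *A consequence relation satisfies **CI** iff it is defined by a determinate model.*

**Theorem 2 (Representation theorem for N₂).** *A consequence relation satisfies **N₂** iff it is defined by a univocal model.*

**Proof of both theorems.** Soundness is Lemma 3. For the converse, use the construction above. If ε |~ **false**, then S(ε) is empty, since all labels lie in X. Otherwise, by Lemma 4, S(ε) has a stable set, and each of its stable sets has exactly f(ε) as its set of labels. When the teams are equivalence classes, only the team of ε meets the conditions of Lemma 4, so the stable set is unique. ∎

The cycles in this construction can be removed by Cook's unwinding [3], which generalizes Yablo's paradox.

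**Corollary 1.** *In Theorems 1 and 2 the model, possibly infinite, may be taken acyclic.*

**Proof.** Replace S by S × ω. Label (s, k) by l(s), and let (s, k) beat (t, n) iff s ≺ t and k > n. This relation is acyclic.

Let Y′ be a stable set of T × ω. If (t, n) ∈ Y′, then (t, n′) ∈ Y′ for all n′ ≥ n, since whatever beats (t, n′) also beats (t, n). Consequently, whether Y′ beats (t, n) does not depend on n. So Y′ has the form Y × ω. Such a set is stable in T × ω iff Y is stable in T. ∎

## 4 Reasoning with finite Pooling

### 4.1 The system N

**Definition 5.** The system **N** consists of Impossibility and the instances of Pooling with finitely many premises.

Every instance of Loop is such an instance, so **N** contains **CL**.

Pooling has a justification that does not mention preferences. Consider a reasoner who learns about α only by testing worlds against it, one at a time. Any deterministic strategy may choose the next world, or stop, according to the answers received. The reasoner concludes β if all the models of α it found satisfy β.

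Suppose this reasoner accepts the premises I of an instance of Pooling. Run the strategy in parallel on α and on all the antecedents of I. As long as the answers have agreed, all runs test the same world. That world satisfies mat(I), since otherwise one run would refute a premise. So the answers agree again. Every model of α that is found thus satisfies mat(I), and hence β.

We now describe a normal form for derivations. Infinite sets are allowed, for use in Section 6.

**Definition 6.** A pair (I₀, I) of sets of assertions *supports* α |~ β if

1. mat(I₀) ⊨ ¬γ for every antecedent γ of I₀;
2. mat(I₀ ∪ I) ⊨ α ↔ γ for every antecedent γ of I;
3. mat(I₀ ∪ I) ⊨ α → β.

**Lemma 5.** *If (I₀, I) supports α |~ β, this assertion follows from I₀ ∪ I by Pooling and Impossibility. If both sets are finite, it follows in **N**.*

**Proof.** For each antecedent γ of I₀, pooling I₀ gives γ |~ **false**. Impossibility then gives γ′ |~ ¬γ, where γ′ is α or any antecedent of I. Let I′ be I together with all these assertions γ′ |~ ¬γ.

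Consider a world satisfying mat(I′). Either it falsifies α and all antecedents of I, or it falsifies all antecedents of I₀ and so satisfies mat(I₀ ∪ I). In both cases it satisfies α → β, and α ↔ γ′ for every antecedent γ′ of I′. So we may pool I′. ∎

### 4.2 Nearly transitive models

By Corollary 1, acyclicity adds no rules to **N₂** when infinite models are allowed. We use instead the following condition.

**Definition 7.** A relation ≺ is *nearly transitive* if it is irreflexive and

> s ≺ t ≺ u ≺ v implies s ≺ u or t ≺ v.

A model is nearly transitive, or well-founded, if its relation is.

Every preferential model is nearly transitive.

**Lemma 6.** *A nearly transitive relation is well-founded on every finite union of independent sets.*

**Proof.** Suppose … ≺ s₂ ≺ s₁ ≺ s₀ lies in such a union. Color each state by one of the independent sets containing it.

A path of three or more steps can be shortened by omitting an inner state. So for i < j there is a path of at most two steps from sⱼ to sᵢ, through terms of the sequence.

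Keep an infinite set of indices whose states have the same color. For i < j in this set, the path has exactly two steps, say sⱼ ≺ tᵢⱼ ≺ sᵢ. By Ramsey's theorem there are i < j < k in the set such that tᵢⱼ and tⱼₖ have the same color. Near transitivity, applied to

> sₖ ≺ tⱼₖ ≺ sⱼ ≺ tᵢⱼ,

gives sₖ ≺ sⱼ or tⱼₖ ≺ tᵢⱼ. Both contradict independence. ∎

**Lemma 7 (Soundness).** *Nearly transitive models are univocal and validate **N**. Well-founded models validate every instance of Pooling.*

**Proof.** Let Yᵢ be a stable set of Tᵢ, for i in some index set, and suppose ≺ is well-founded on Z = ⋃Yᵢ. We claim:

> (∗) If the Yᵢ are not all equal, some t ∈ Z lies outside one of them, although t ∈ Yᵢ whenever t ∈ Tᵢ.

Choose t minimal among the states of Z that are not in every Yᵢ. A state of Z beating t would be in every Yᵢ, including one that contains t. That contradicts independence. So no state of Z beats t, and t ∈ Yᵢ whenever t ∈ Tᵢ.

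By Lemma 6, (∗) applies to every finite family in a nearly transitive model. Applied to two stable sets of the same set, it shows that they are equal. In a well-founded model, (∗) applies to every family.

Now take an instance of Pooling whose premises I hold, with I finite in the nearly transitive case. Consider the stable sets of S(α) and of the sets S(γ), for γ an antecedent of I. Suppose they are not all equal, and take t as in (∗). Then t satisfies mat(I), because the premises hold. It satisfies one of the formulas α, γ, and hence, by the proviso, all of them. So t lies in all the stable sets, a contradiction.

The stable sets therefore coincide. Their states satisfy α and mat(I), and hence β. ∎

### 4.3 Characterization of the relations satisfying N

Let α be a formula, and let x = (x_ξ) and y = (y_η) be well-ordered sequences of worlds. The *row model* for α, x and y has its states arranged in a well-ordered row, as follows.

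- For each ξ, in order, there is a state labeled x_ξ.
- If x_ξ satisfies α, this state is called a *witness*. It is followed immediately by its *escort*, a sequence of new states labeled by y.
- A witness beats the states of its escort and nothing else.
- Every other state beats all later states.

This relation is well-founded. It is also nearly transitive. Indeed, let s ≺ t ≺ u ≺ v. If s is not a witness, then s ≺ u. If s is a witness, then t is not, and t ≺ v.

**Lemma 8.** *Let γ be a formula.*

1. *If α and γ agree at every x_ξ, the stable set of S(γ) consists of the witnesses.*
2. *Suppose they first disagree at x_ξ, and some term of y satisfies γ. Then the stable set consists of the witnesses before position ξ and one more state. That state is labeled x_ξ if x_ξ satisfies γ, and otherwise by the first term of y that satisfies γ.*

**Proof.** At a position where α and γ agree, either the state is outside S(γ), or it is a witness in S(γ) and beats its whole escort. The witnesses are independent. This proves (1), and in (2) it accounts for everything before position ξ.

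The additional state in (2) is the first state of S(γ) from position ξ on. It is not a witness, so it beats all later states. It is unrelated to the earlier witnesses. ∎

**Lemma 9.** *Let K be a set of assertions, and suppose no pair of subsets of K supports α |~ β. Then some row model satisfies K but not α |~ β. If K has n elements, at most (n + 1)² states are needed.*

**Proof.** We run two processes. Each step deletes at least one assertion, and we take intersections at limit stages, so both processes end.

The first process starts with J = K. As long as some world satisfies mat(J) and an antecedent of J, append such a world to y, and delete from J all assertions whose antecedent it satisfies. Call the final set I₀. It meets condition 1 of Definition 6.

The second process starts with I = K ∖ I₀. As long as some world satisfies mat(I₀ ∪ I) and distinguishes α from an antecedent of I, append such a world to x. Then delete from I all assertions whose antecedent it distinguishes from α.

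The final set I meets condition 2, so condition 3 must fail. Append to x a last world satisfying mat(I₀ ∪ I), α and ¬β.

Consider the row model for α, x and y. By Lemma 8(1), α |~ β fails in it. All labels satisfy mat(I₀), so no state satisfies an antecedent of I₀. The assertions of I₀ therefore hold.

Let γ |~ δ belong to K ∖ I₀. It was deleted in the first process, at the first term of y satisfying γ, and that term satisfies δ. In the second process it was still present when each term of x was chosen, up to and including the first term, if any, that distinguishes γ from α. All those terms satisfy γ → δ. By Lemma 8, γ |~ δ holds.

If K has n elements, then y has at most n terms and x at most n + 1. ∎

**Theorem 3 (Representation theorem for N).** *A consequence relation satisfies **N** iff it is defined by a nearly transitive model. If L has finitely many formulas up to logical equivalence, this holds iff the relation is defined by a finite acyclic model.*

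**Proof.** Soundness is Lemma 7. Let |~ satisfy **N**. If it contains all assertions, use the empty model. Assume it does not.

Let K be a finite subset of |~, and let K′ be a finite nonempty set of assertions outside |~. By Lemma 5, no member of K′ is supported by a pair of subsets of K. Lemma 9 gives, for each member of K′, a finite row model of K refuting it. The disjoint union of these models is finite, acyclic and nearly transitive. It satisfies K and refutes every member of K′.

For a logically finite language, choose K and K′ to represent all assertions up to logical equivalence of their antecedents and consequents. The union then defines |~.

In general, use a first-order language with a binary predicate ≺ and unary predicates P_α and Y_α for all α ∈ L. Consider the theory which says that:

- ≺ is nearly transitive;
- P_{¬α} is the complement of P_α, and P_{α∨β} = P_α ∪ P_β;
- P_α holds everywhere, if ⊨ α;
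- Y_α is a stable set of P_α;
- Y_α ⊆ P_β if α |~ β, and Y_α ⊈ P_β otherwise.

The finite models just constructed show that every finite part of this theory is satisfiable. By first-order compactness it has a model, with domain S.

For s ∈ S, the set {α : s ∈ P_α} is finitely satisfiable in U and contains each formula or its negation. Let l(s) be a world satisfying it. Then S(α) = P_α. By Lemma 7, Y_α is its only stable set. So this model defines |~. ∎

**Corollary 2.** *For any K, the following are equivalent:*

1. *α |~ β is derivable from K in **N**;*
2. *it is supported by a pair of finite subsets of K;*
3. *it holds in every nearly transitive model of K.*

*If K is finite, they are also equivalent to:*

4. *it holds in every finite acyclic model of K.*

**Proof.** Theorem 3, applied to the closure of K under **N**, shows that (1) and (3) are equivalent. Lemma 5 gives (2) ⇒ (1). For finite K, Lemma 7 gives (1) ⇒ (4), and Lemma 9 gives (4) ⇒ (2). Since derivations are finite, (1) ⇒ (2) follows for every K. ∎

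### 4.4 Comparison with CL and P

Preferential models are nearly transitive, so **P** contains **N**. The three-state example of Section 1.1 shows that the inclusion is strict. The example following Lemma 2 shows that **N** is strictly stronger than **CL** with Impossibility. Nevertheless, **N** and **P** agree about what is impossible.

**Corollary 3.** *An assertion α |~ **false** is derivable from K in **N** iff it is derivable from K in **P**.*

**Proof.** We may assume that K is finite. Suppose the assertion is not derivable in **N**, and let I₀ and y result from the first process of Lemma 9. The pair (I₀, ∅) does not support the assertion, so some world satisfies mat(I₀) and α. Append it to y and order the resulting list linearly. This is a preferential model of K in which some state satisfies α. ∎

For the rest of this subsection, L is the propositional calculus on infinitely many variables, and U is the set of all truth assignments.

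**Corollary 4.** *Derivability in **N** from a finite knowledge base is coNP-complete.*

**Proof.** An underivable assertion has a row countermodel with quadratically many states. Its labels matter only on the variables of the input, and its stable sets can be computed in polynomial time. For hardness, **true** |~ β is derivable from the empty set iff β is a tautology. ∎

In **P**, all instances of Loop follow from rules with at most two premises. No bound of this kind is possible inside **N**. Here a *rule* is any collection of inferences from assertions to an assertion, so arbitrary side conditions are allowed.

**Theorem 4.** *For every n ≥ 3 there is a relation that violates Loop but is closed under every **N**-derivable rule with fewer than n premises. Hence no system between **CL** and **N**, including these two, can be axiomatized by rules with a bounded number of premises.*

**Proof.** Let K consist of the assertions pᵢ |~ pᵢ₊₁, with indices modulo n. Let R be the set of assertions derivable in **N** from a single member of K.

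Suppose a pair (I₀, I) of subsets of K supports some assertion. The world making every variable true satisfies mat(K) and every antecedent, so I₀ is empty.

Suppose I is a nonempty proper subset of K. Choose i such that pᵢ |~ pᵢ₊₁ is in I but pᵢ₋₁ |~ pᵢ is not. The world making only pᵢ false satisfies mat(I), and distinguishes pᵢ from every other antecedent. By condition 2 of Definition 6, I has just one element.

By Corollary 2, everything derivable from a proper subset of K therefore belongs to R. Any set of fewer than n members of R is derivable from such a subset. So R has the stated closure property.

Finally, R contains K but not p₀ |~ pₙ₋₁. The empty pair does not support this assertion. If I = {pᵢ |~ pᵢ₊₁}, condition 2 forces i = 0, and then condition 3 fails. ∎

The case n = 3 shows that **N₂** is strictly weaker than **N**.

## 5 Grounded reasoning

### 5.1 The system NG

**Definition 8.** An instance of Pooling with conclusion α |~ β is *bounded* if γ ⊨ α for every antecedent γ of its premises. The system **NG** consists of **CI** and all bounded instances of Pooling, finite or infinite.

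This system contains **N**. Given a finite instance of Pooling, let α′ be the disjunction of α and all the antecedents. Bounded Pooling gives α′ |~ α and α′ |~ β. Cautious Monotonicity and Left Logical Equivalence then give α |~ β.

### 5.2 Grounded models

One may look for a stable set by accepting the unbeaten states, discarding the states they beat, and repeating. For T ⊆ S and an ordinal ξ, let G_{<ξ} be the union of the earlier sets G_η, and put

> G_ξ = {t ∈ T : every s ∈ T that beats t is beaten by a state of G_{<ξ}}.

Let G be the union of all the G_ξ.

Every stable set Y of T includes G. Indeed, suppose G_{<ξ} ⊆ Y and t ∈ G_ξ ∖ Y. Some s ∈ Y beats t, and some state of G_{<ξ} beats s, contradicting independence. So if G is stable, it is the only stable set.

**Definition 9.** A model is *grounded* if, for every α, the set G obtained from S(α) is a stable set of S(α).

No condition is placed on ≺ itself. Smoothness says that G₀ is already stable, so preferential models are grounded.

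**Lemma 10 (Soundness).** *Grounded models validate **NG**.*

**Proof.** Grounded models are univocal, so they validate **CI**. Take a bounded instance of Pooling whose premises I hold. For each antecedent γ, let Y_γ be the stable set of S(γ). Compute the sets G_ξ in S(α). We show by induction that every t ∈ G_ξ satisfies mat(I) and lies in every Y_γ.

Suppose t satisfies γ but t ∉ Y_γ. Some s ∈ Y_γ beats t, and s ∈ S(α) by boundedness. So a state of G_{<ξ} beats s. That state is in Y_γ by induction, which is impossible.

Hence t ∈ Y_γ whenever t satisfies γ, and so t satisfies mat(I). Since t satisfies α, it satisfies every antecedent. This completes the induction. It follows that all states of G satisfy β. ∎

### 5.3 Characterization of the relations satisfying NG

Let |~ satisfy **NG**, and fix α. For D ⊆ [α], say that a world m ∈ [α] is *forced by D* if

> m ∈ f(γ) whenever D ∪ {m} ⊆ [γ] ⊆ [α].

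Let D_ξ(α) be the set of worlds forced by the union D_{<ξ}(α) of the earlier sets. Choose an ordinal κ so large that D_κ(α) ⊆ D_{<κ}(α) for every α. Write D(α) for D_{<κ}(α).

**Lemma 11.** *D(α) ⊆ f(α). Moreover, if D(α) ⊆ [β], then α |~ β.*

**Proof.** For the first claim, take γ = α in the definition of a forced world.

For the second, let I consist of all assertions γ |~ δ of the relation such that D(α) ⊆ [γ] ⊆ [α]. A world satisfying α and mat(I) is forced by D(α), and so belongs to D(α). It therefore satisfies β and every antecedent of I. Bounded Pooling gives α |~ β. ∎

The states of our model are the triples (α, ξ, m) with ξ < κ and m ∈ D_ξ(α). Such a state is labeled m. Put

> (β, η, n) ≺ (α, ξ, m) iff n ∉ [α] or D_{<ξ}(α) ⊈ [β].

Fix a formula ε with f(ε) ≠ ∅. By Lemma 11, D(ε) is nonempty. Let Z be the set of states of the form (ε, ξ, m), and let

> Y = {(α, ξ, m) ∈ S(ε) : ε |~ α and D_{<ξ}(α) ⊆ [ε]}.

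Then Z is a nonempty subset of Y.

**Lemma 12.** *The labels of Y lie in f(ε), the set Y is independent, and every state of S(ε) ∖ Y is beaten by a state of Z.*

**Proof.** Let (α, ξ, m) ∈ Y, and let n ∈ D_{<ξ}(α) ∪ {m}. Then n ∈ D_η(α) for some η ≤ ξ, and

> D_{<η}(α) ∪ {n} ⊆ [ε ∧ α] ⊆ [α].

So n ∈ f(ε ∧ α) = f(ε). Thus both m and all of D_{<ξ}(α) lie in f(ε).

If (β, η, n) and (α, ξ, m) are in Y, it follows that n ∈ f(ε) ⊆ [α] and D_{<ξ}(α) ⊆ f(ε) ⊆ [β]. So Y is independent.

Let (α, ξ, m) ∈ S(ε) ∖ Y. If ε |~ α fails, Lemma 11 gives a world of D(ε) outside [α], and a state of Z with that label beats (α, ξ, m). Otherwise D_{<ξ}(α) ⊈ [ε], and every state of Z beats it. ∎

**Lemma 13.** *The set G obtained from S(ε) equals Y.*

**Proof.** By Lemma 12, Y is stable, so G ⊆ Y.

We show by induction that (ε, ξ, m) ∈ G_ξ. Suppose (β, η, n) ∈ S(ε) beats this state. Since n satisfies ε, there are ξ′ < ξ and m′ ∈ D_{ξ′}(ε) with m′ ∉ [β]. The state (ε, ξ′, m′) lies in G_{<ξ} and beats (β, η, n), as required.

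Thus Z ⊆ G_{<κ}. A state of S(ε) that beats a member of Y lies outside Y, and is therefore beaten by a state of Z. Hence Y ⊆ G_κ. ∎

**Theorem 5 (Representation theorem for NG).** *A consequence relation satisfies **NG** iff it is defined by a grounded model.*

**Proof.** Soundness is Lemma 10. For the converse, use the model above. If ε |~ **false**, then S(ε) is empty, since all labels lie in X. Otherwise, by Lemmas 12 and 13, G is stable and its set of labels lies between D(ε) and f(ε). By Lemma 11, all these labels satisfy β iff ε |~ β. ∎

Infinite sets of premises cannot be dispensed with. Let U consist of the assignments making at most one of p₀, p₁, … true, and let K consist of the assertions ¬pₙ₊₁ |~ ¬pₙ. Only the all-false assignment satisfies mat(K), so bounded Pooling yields **true** |~ ¬p₀.

No finite pair (I₀, I) supports this assertion. The all-false assignment forces I₀ to be empty. If I is empty, condition 3 fails. Otherwise take the largest n such that ¬pₙ₊₁ |~ ¬pₙ is in I. The assignment making pₙ₊₁ true violates condition 2. So **NG** is strictly stronger than **N**.

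## 6 Well-founded reasoning

### 6.1 The system NW

**Definition 10.** The system **NW** consists of Impossibility and all instances of Pooling.

Its models are those with a well-founded relation. For them the existence of stable sets is automatic, so no counterpart of smoothness has to be assumed.

### 6.2 Characterization of the relations satisfying NW

**Theorem 6 (Representation theorem for NW).** *A consequence relation satisfies **NW** iff it is defined by a well-founded model.*

**Proof.** Soundness is Lemma 7. Conversely, let K be a relation closed under **NW**. By Lemma 5, no assertion outside K is supported by a pair of subsets of K. For each such assertion, Lemma 9 gives a row model of K refuting it. The disjoint union of these models is well-founded and defines K. ∎

To separate **NW** from **NG**, keep the universe of the last example. Let aₙ be the world making pₙ true, and let z be the all-false world. Order the worlds linearly by

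> z ≺ … ≺ a₂ ≺ a₁ ≺ a₀.

A formula false at z holds at only finitely many worlds. So this is a preferential model, and hence a grounded one. It satisfies every assertion pₙ ∨ pₙ₊₁ |~ pₙ₊₁. Pooling these assertions gives p₀ |~ **false**, which fails in the model.

## 7 Summary, future work and conclusion

Reading normal states as the members of a stable set gives five systems of increasing strength,

> **CI** ⊂ **N₂** ⊂ **N** ⊂ **NG** ⊂ **NW**,

each with an exact family of models. The system **P** lies strictly above **NG**. It is incomparable with **NW**, by the examples of Sections 1.1 and 6.2. On finite knowledge bases **N**, **NG** and **NW** have the same consequences, by Corollary 2.

In [8], Loop and Or come from two different restrictions on cumulative models: transitive preferences, and labels that are single worlds. With stable sets, single-world labels add only Impossibility to **C**. Uniqueness of the stable set adds Weak Or, near transitivity adds finite Pooling and with it Loop, and transitivity adds Or.

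Two questions remain open. We do not know a natural condition on these models that yields exactly **CL** with Impossibility. Also, all our constructions repeat labels, and we have not characterized the relations obtained when each world labels at most one state.
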